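\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\argmin}{argmin}

\title{A Short Proof of the $\ell_\infty$ Error Bound for Support Detection and Root Finding in Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
GSDAR is an iterative method of Huang, Jiao, Kang, Liu, Liu and Lu for fitting sparse generalized linear models. Their main theorem states that, until the method stops, its $\ell_\infty$ error decreases geometrically to the noise level. In this paper, we give a short and self-contained proof. Each iterate is compared with an explicit trial vector, and after the first step the comparison involves only one coordinate of the gradient. The probabilistic part follows from Markov's inequality for a sum of likelihood ratios. The argument also gives a better contraction factor and explicit constants, and shows that the sub-Gaussian assumption on the design can be dropped.

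\bigskip
\noindent\textbf{Running title: A short proof for GSDAR}
\end{abstract}

\section{Introduction}\label{sec:intro}
Consider a generalized linear model (GLM) with design matrix $\bX\in\mathbb{R}^{n\times p}$, $p\ge2$, whose rows are $\bx_1^{\top},\dots,\bx_n^{\top}$. Given $\bX$, the responses $y_i$ are independent with densities $f(\cdot\,;\bx_i^{\top}\bbeta^*)$, where $f(y;\theta)=\exp[y\theta-c(\theta)+d(y)]$, $\theta\in\mathbb{R}$, is an exponential family. A sparse target $\bbeta^*$ can be estimated by minimizing
\[
\cL(\bbeta)=-\frac1n\sum_{i=1}^n\log f(y_i;\bx_i^{\top}\bbeta)
\]
over vectors with at most $T$ nonzero entries.

Several algorithms approach this problem by alternately choosing a support and refitting on it. For least squares, \cite{foucart} introduced hard thresholding pursuit, and \cite{sdar} derived the support detection and root finding (SDAR) algorithm from the KKT conditions of the $\ell_0$-penalized problem. Hard thresholding pursuit was analyzed for general losses in \cite{ylz16,ylz18}. In \cite{gsdar}, SDAR was extended to GLMs under the name GSDAR, with an $\ell_\infty$ error bound for its iterates. The journal version is \cite{gsdarj}; our numbering and comments refer to \cite{gsdar}. Bounds of the same form were later given for censored regression \cite{aft} and, in the $\ell_2$ norm, for a variant with line search \cite{sdarl}.

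In this paper, we simplify the proof of the main result of \cite{gsdar}, Theorem 3.1 there. Like \cite{ylz16,ylz18,gsdar}, we show that the gap $\cL(\bbeta^k)-\cL(\bbeta^*)$ contracts as long as the support changes. The proof in \cite{gsdar} follows the whole block of entering coordinates. It compares this block with the leaving block in two norms, weighs it against the undetected part of the true support, and passes between the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms of the gradient on it. It then imports a concentration inequality from \cite{lw}. We use three observations instead.
\begin{enumerate}
\item When the support changes, a largest coordinate of the gradient enters, and it dominates every coefficient that leaves. This coordinate alone gives enough descent, so there is no need to know which true variables have been detected.
\item A sign vector bounds the gap after the first step, with no noise term.
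\item The assumed curvature bound already controls the noise, since a large gradient at $\bbeta^*$ forces a large likelihood ratio.
\end{enumerate}
The only tools are Taylor's formula and Markov's inequality.

Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:theory} states the results and relates them to earlier work, and Section~\ref{sec:conclusion} concludes. The Appendix contains the complete proofs.

\section{Description of GSDAR}\label{sec:alg}
We write $\|\bbeta\|_0$ for the number of nonzero entries of $\bbeta$, and put $A^*=\supp(\bbeta^*)$ and $K=|A^*|$. The vector $\bbeta|_A$ agrees with $\bbeta$ on $A$ and is zero elsewhere, and $\be_j$ is the $j$-th unit vector. The smallest of the $|\beta^*_i|$, $i\in A^*$, is $\|\bbeta^*_{A^*}\|_{\min}$. Finally, $a_+=\max\{a,0\}$.

Algorithm~\ref{alg} is the method of \cite{gsdar} started at zero. As there, every active set has exactly $T$ elements, where $1\le T\le p$. Ties may be broken in any way.

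\begin{algorithm}[ht]
\caption{GSDAR}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\bbeta^0=\bzero$.
\FOR{$k=0,1,\ldots$}
\STATE Put $\bd^k=-\nabla\cL(\bbeta^k)$, and let $A^k$ index the $T$ largest of the scores $|\beta^k_i+d^k_i|$.
\STATE If $k\ge1$ and $A^k=A^{k-1}$, stop and return $\bbeta^k$.
\STATE Put $\bbeta^{k+1}=\argmin\{\cL(\bbeta):\supp(\bbeta)\subseteq A^k\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

By an \emph{iterate} we mean any $\bbeta^k$ computed before the algorithm terminates, including the one it returns.

\section{Theoretical Properties}\label{sec:theory}
We work under the conditions of \cite{gsdar}. The second is needed only for support recovery, and we give its universal constant an explicit value.
\begin{enumerate}
\item[(C1)] There are constants $0<L<U<\infty$ such that, for all $\bbeta,\bh\in\mathbb{R}^p$ with $\|\bh\|_0\le2T$ and all $\nu\in(0,1)$,
\[
L\|\bh\|_1\|\bh\|_\infty\le\bh^{\top}\nabla^2\cL(\bbeta+\nu\bh)\,\bh\le U\|\bh\|_1\|\bh\|_\infty .
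\]
\item[(C2)] $\|\bbeta^*_{A^*}\|_{\min}\ge\frac{3c_1}{L}\sqrt{\frac{\log p}{n}}$, with $c_1=2$.
\end{enumerate}
By Taylor's formula, (C1) gives
\begin{equation}\label{taylor}
\frac L2\|\bh\|_1\|\bh\|_\infty\le\cL(\bbeta+\bh)-\cL(\bbeta)-\langle\nabla\cL(\bbeta),\bh\rangle\le\frac U2\|\bh\|_1\|\bh\|_\infty
\qquad\text{if }\|\bh\|_0\le2T .
\end{equation}

\begin{remark}
By \eqref{taylor}, $\cL$ is strongly convex on the vectors supported in $A^k$, so $\bbeta^{k+1}$ exists and is unique. The Hessian of $\cL$ does not involve the responses, so (C1) is a condition on the design.
\end{remark}

\subsection{$\ell_\infty$ error bounds}
\begin{theorem}\label{th1}
Suppose that $K\le T$ and that (C1) holds with $U<1/T$. Then
\[
\rho:=1-\frac{2L(1-TU)}{K+T}\in(0,1),
\]
and the following statements hold.
\begin{enumerate}
\item[(i)] Every iterate satisfies
\[
\|\bbeta^k-\bbeta^*\|_\infty\le\sqrt{(K+T)\frac UL}\;\rho^{k/2}\|\bbeta^*\|_\infty+\frac2L\|\nabla\cL(\bbeta^*)\|_\infty .
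\]
\item[(ii)] Given any design satisfying (C1), with probability at least $1-2/p$ every iterate satisfies
\[
\|\bbeta^k-\bbeta^*\|_\infty\le\sqrt{(K+T)\frac UL}\;\rho^{k/2}\|\bbeta^*\|_\infty+\frac4L\sqrt{\frac{U\log p}{n}} .
\]
The right side is at most $\frac5L\sqrt{\frac{U\log p}{n}}$ once $k\ge\log_{1/\rho}\frac{2n\|\bbeta^*\|_\infty^2}{\log p}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
Theorem 3.1 of \cite{gsdar} has $1+U/L$ in place of $U/L$, and $\xi=1-\frac{2L(1-TU)}{T(1+K)}$ in place of $\rho$. Since $K+T\le T(1+K)$, we have $0<\rho\le\xi<1$, so its first part follows from (i). Its second part concerns i.i.d.\ sub-Gaussian rows with $n\gtrsim\log p$. It asserts a noise term $\frac{2c_1}{L}\sqrt{(\log p)/n}$ with probability at least $1-c_2\exp(-c_3\log p)$. Our (ii) holds for each design satisfying (C1), and hence for any distribution of such designs. As $U<1$, it gives that assertion with $(c_1,c_2,c_3)=(2,2,1)$.
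\end{remark}

\begin{remark}
Measuring progress by the largest coordinate of the gradient is standard for greedy selection and Gauss--Southwell coordinate descent \cite{ssz,nutini}. Inserting a coordinate while deleting a small one is the idea of replacement methods \cite{ssz,ompr}. Here such a move is only a trial vector, and GSDAR may exchange any number of coordinates. The first inequality of Lemma~\ref{lem:gap} is of Polyak--{\L}ojasiewicz type \cite{karimi}. The second also occurs in the proof of \cite[Lemma A.3]{gsdar}. Lemma~\ref{lem:noise} is a form of Chernoff's argument.

Starting the recursion at $\bbeta^1$ also removes a difficulty in \cite{gsdar}. The recursion there starts from a bound on $\cL(\bbeta^0)-\cL(\bbeta^*)$ that contains a noise term. The last estimate in the proof of \cite[Lemma A.3]{gsdar} absorbs this term by using $\|\nabla\cL(\bbeta^*)\|_\infty\le\frac L2\|\bbeta^0-\bbeta^*\|_\infty$, although that inequality was assumed for $\bbeta^k$ and not for $\bbeta^0$. Our proof does not need it.
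\end{remark}

\begin{remark}
In \cite{gsdar}, part (i) is stated before termination and part (ii) is deduced from it. The restriction is needed in both parts. Take the Gaussian linear model with $p=2$, $K=T=1$, $\bbeta^*=(1,0)^{\top}$ and
$\bX^{\top}\bX/n=\Sigma:=\frac1{10}\left(\begin{smallmatrix}1&2\\2&5\end{smallmatrix}\right)$.
Then (C1) holds with $L=0.01$ and $U=0.6$. Without noise, $\bd^0=(0.1,0.2)^{\top}$, $\bbeta^1=(0,0.4)^{\top}$ and $\bd^1=(0.02,0)^{\top}$, so GSDAR stops with error $1$. All the inequalities involved are strict. With noise and i.i.d.\ $N(\bzero,\Sigma)$ rows, it therefore stops with error $1$ with probability tending to one as $n\to\infty$.
\end{remark}

\subsection{Support recovery}
Theorem 3.2 of \cite{gsdar} follows by the same deduction as in that paper, with the improved constants.

\begin{theorem}\label{th2}
In the setting of Theorem~\ref{th1}, let $K\ge1$, assume (C2), and put $r=\|\bbeta^*\|_\infty/\|\bbeta^*_{A^*}\|_{\min}$. With probability at least $1-2/p$, we have $A^*\subseteq A^k$ for every iterate $\bbeta^k$ with $k>\log_{1/\rho}\big(9(K+T)r^2U/L\big)$.
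\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:support}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The error bound for GSDAR follows from evaluating the Taylor inequality \eqref{taylor} at a few explicit vectors. A sign vector handles the first step, one gradient coordinate handles each later step, and the points $\bbeta^*\pm t\be_j$ handle the noise. The deterministic part uses no other property of $\cL$, so it holds for every differentiable loss satisfying \eqref{taylor} with $U<1/T$.

\begin{thebibliography}{99}
\bibitem{aft} X. Feng, J. Huang, Y. Jiao and S. Zhang. $\ell_0$-regularized high-dimensional accelerated failure time model. arXiv:2002.03318, 2020.

\bibitem{foucart} S. Foucart. Hard thresholding pursuit: an algorithm for compressive sensing. \emph{SIAM J. Numer. Anal.}, 49(6):2543--2563, 2011.

\bibitem{gsdar} J. Huang, Y. Jiao, L. Kang, J. Liu, Y. Liu and X. Lu. A support detection and root finding approach for learning high-dimensional generalized linear models. arXiv:2001.05819, 2020.

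\bibitem{gsdarj} J. Huang, Y. Jiao, L. Kang, J. Liu, Y. Liu and X. Lu. GSDAR: a fast Newton algorithm for $\ell_0$ regularized generalized linear models with statistical guarantee. \emph{Comput. Statist.}, 37(1):507--533, 2022.

\bibitem{sdar} J. Huang, Y. Jiao, Y. Liu and X. Lu. A constructive approach to $L_0$ penalized regression. \emph{J. Mach. Learn. Res.}, 19:1--37, 2018.

\bibitem{ompr} P. Jain, A. Tewari and I. S. Dhillon. Orthogonal matching pursuit with replacement. In \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem{karimi} H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--{\L}ojasiewicz condition. In \emph{ECML PKDD}, 2016.

\bibitem{sdarl} P. Li, Y. Jiao, X. Lu and L. Kang. A data-driven line search rule for support recovery in high-dimensional data analysis. arXiv:2111.10806, 2021.

\bibitem{lw} P.-L. Loh and M. J. Wainwright. Regularized $M$-estimators with nonconvexity: statistical and algorithmic theory for local optima. \emph{J. Mach. Learn. Res.}, 16:559--616, 2015.

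\bibitem{nutini} J. Nutini, M. Schmidt, I. Laradji, M. Friedlander and H. Koepke. Coordinate descent converges faster with the Gauss--Southwell rule than random selection. In \emph{International Conference on Machine Learning}, 2015.

\bibitem{ssz} S. Shalev-Shwartz, N. Srebro and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. \emph{SIAM J. Optim.}, 20(6):2807--2832, 2010.

\bibitem{ylz16} X.-T. Yuan, P. Li and T. Zhang. Exact recovery of hard thresholding pursuit. In \emph{Advances in Neural Information Processing Systems}, pages 3558--3566, 2016.

\bibitem{ylz18} X.-T. Yuan, P. Li and T. Zhang. Gradient hard thresholding pursuit. \emph{J. Mach. Learn. Res.}, 18(166):1--43, 2018.
\end{thebibliography}

\appendix
\section{Appendix}
The hypotheses of Theorem~\ref{th1} are in force throughout. Write
\[
G(\bbeta)=\cL(\bbeta)-\cL(\bbeta^*),\qquad b=\|\bbeta^*\|_\infty,\qquad \varepsilon=\|\nabla\cL(\bbeta^*)\|_\infty .
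\]

\begin{lemma}\label{lem:gap}
If $\|\bbeta\|_0\le T$, then
\[
G(\bbeta)\le\frac{K+T}{2L}\|\nabla\cL(\bbeta)\|_\infty^2
\qquad\text{and}\qquad
\|\bbeta-\bbeta^*\|_\infty\le\sqrt{\frac{2G(\bbeta)_+}{L}}+\frac{2\varepsilon}{L}.
\]
\end{lemma}
\begin{proof}
Put $\bh=\bbeta-\bbeta^*$, $\delta=\|\bh\|_\infty$ and $\gamma=\|\nabla\cL(\bbeta)\|_\infty$. Since $\|\bh\|_0\le K+T\le 2T$, the lower bound in \eqref{taylor}, used at $\bbeta^*$ and at $\bbeta$, gives
\[
\|\bh\|_1\Big(\frac{L\delta}{2}-\varepsilon\Big)\le G(\bbeta)\le\|\bh\|_1\Big(\gamma-\frac{L\delta}{2}\Big).
\]
The right side is at most $(K+T)\,\delta\,(\gamma-L\delta/2)_+\le(K+T)\gamma^2/(2L)$. The second claim is trivial if $\delta\le2\varepsilon/L$. Otherwise the left side is at least $\frac L2(\delta-2\varepsilon/L)^2$, because $\|\bh\|_1\ge\delta$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:step}
We have $G(\bbeta^1)\le\frac12UTb^2$. If $k\ge1$ and $A^k\ne A^{k-1}$, then
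\[
G(\bbeta^{k+1})\le G(\bbeta^k)-(1-TU)\|\bd^k\|_\infty^2 .
\]
\end{lemma}
\begin{proof}
Let $\bu=b\,\sign(\bd^0)|_{A^0}$. Since $A^0$ indexes the $T\ge K$ largest of the $|d^0_i|$, we have $\langle\bd^0,\bu\rangle\ge\langle\bd^0,\bbeta^*\rangle$. The minimality of $\bbeta^1$ and the two bounds in \eqref{taylor} at $\bzero$ give
\[
\cL(\bbeta^1)\le\cL(\bu)\le\cL(\bzero)-\langle\bd^0,\bbeta^*\rangle+\tfrac12UTb^2\le\cL(\bbeta^*)+\tfrac12UTb^2 .
\]

Now let $k\ge1$ and $\gamma=\|\bd^k\|_\infty$. By the definition of $\bbeta^k$, the vector $\bd^k$ vanishes on $A^{k-1}$ and $\bbeta^k$ vanishes off it. The scores are therefore $|\beta_i^k|$ on $A^{k-1}$ and $|d_i^k|$ off it. The sets $A^k$ and $A^{k-1}$ differ and have equal size, so some index outside $A^{k-1}$ is selected. Selection is by score, so some $j\in A^k\setminus A^{k-1}$ has $|d^k_j|=\gamma$, and every $i\in A^{k-1}\setminus A^k$ has $|\beta^k_i|\le\gamma$. Hence
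\[
\bh=d^k_j\be_j-\bbeta^k|_{A^{k-1}\setminus A^k}
\]
satisfies $\langle\bd^k,\bh\rangle=\gamma^2$, $\|\bh\|_\infty=\gamma$ and $\|\bh\|_0\le T+1\le2T$. As $\bbeta^k+\bh$ is supported in $A^k$, the minimality of $\bbeta^{k+1}$ and \eqref{taylor} give
\[
\cL(\bbeta^{k+1})\le\cL(\bbeta^k+\bh)\le\cL(\bbeta^k)-\gamma^2+TU\gamma^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:noise}
$P\big(\varepsilon\ge2\sqrt{U(\log p)/n}\;\big|\;\bX\big)\le2/p$.
\end{lemma}
\begin{proof}
Put $t=2\sqrt{(\log p)/(nU)}$, so that the event is $\varepsilon\ge Ut$. For each of the $2p$ vectors $\bh=\pm t\be_j$, the variable $\exp[-nG(\bbeta^*+\bh)]$ is a likelihood ratio and has mean $1$ given $\bX$. If $\varepsilon\ge Ut$, one of these vectors has $\langle\nabla\cL(\bbeta^*),\bh\rangle\le-Ut^2$. For that vector, \eqref{taylor} gives $-nG(\bbeta^*+\bh)\ge nUt^2/2=2\log p$. The sum of the $2p$ ratios is then at least $p^2$, which by Markov's inequality has probability at most $2/p$.
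\end{proof}

\subsection{Proof of Theorem~\ref{th1}}\label{app:main}
\begin{proof}
We have $0<2L(1-TU)\le2U(1-U)\le\frac12$. Hence $\rho\in(0,1)$ and $(K+T)\rho\ge K+T-\frac12$. Since $K\ge1$ unless $b=0$, it follows that $Tb^2\le(K+T)\rho b^2$.

(i) The case $k=0$ holds because $(K+T)U/L\ge1$. If $k\ge1$ and $A^k\neq A^{k-1}$, Lemma~\ref{lem:step} and the first inequality of Lemma~\ref{lem:gap} give $G(\bbeta^{k+1})\le\rho\,G(\bbeta^k)$, whatever the sign of $G(\bbeta^k)$. Every iterate with $k\ge1$ therefore satisfies
\[
G(\bbeta^k)\le\rho^{k-1}G(\bbeta^1)\le\tfrac12UT\rho^{k-1}b^2\le\tfrac12U(K+T)\rho^kb^2 .
\]
Substituting this in the second inequality of Lemma~\ref{lem:gap} proves (i).

(ii) The bound follows from (i) and Lemma~\ref{lem:noise}. The condition on $k$ says that $\rho^kb^2\le(\log p)/(2n)$. As $K+T\le2T<2/L$, the first term of the bound is then at most $\frac1L\sqrt{U(\log p)/n}$.
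\end{proof}

\subsection{Proof of Theorem~\ref{th2}}\label{app:support}
\begin{proof}
Put $m=\|\bbeta^*_{A^*}\|_{\min}$ and work on the event of Theorem~\ref{th1}(ii). For the stated $k$, which is positive, the first term of that bound is less than $m/3$. The second is at most $2m/3$, by (C2) and $U<1$. Thus $\|\bbeta^k-\bbeta^*\|_\infty<m$, and so $A^*\subseteq\supp(\bbeta^k)\subseteq A^{k-1}$. If $A^k=A^{k-1}$, we are done. Otherwise $\bbeta^{k+1}$ is an iterate, and the same argument applied to it gives $A^*\subseteq A^k$.
\end{proof}

\end{document}
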